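# Offline Reinforcement Learning with Tied Optimal Actions: The Power of Consistent Tie-Breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Jiang (2022) showed that offline reinforcement learning (RL) is sample-efficient when two function classes contain $Q^*$ and the optimal density ratio, provided every state has a *unique* optimal action separated by a gap. When optimal actions are tied, there are many optimal density ratios. We ask which of them the weight class should contain. Fix a rule that chooses among tied actions, and suppose the resulting ratio is realizable. We prove that, under the usual gap condition, polynomially many samples suffice if and only if the rule obeys the weak axiom of revealed preference. Taking the first tied action works, and so does taking a uniformly random one. For the median tied action, no sample size works. For the first-action rule, the minimax suboptimality is $\Theta(CH^{7/2}\log N/(n\Delta^2))$ whenever this quantity is at most one. Here $C$ is the coverage constant, $H$ the horizon, $N$ the class size, $n$ the number of samples per step, and $\Delta$ the gap.

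## 1 Introduction and Related Works

A central aim of offline RL theory is to learn from data that cover one good policy, using function classes that represent only a few target functions. Realizable value functions are not enough for this (Foster et al., 2021). Chen and Jiang (2022) added a class containing the density ratio of the optimal policy. Their algorithm, PABC, finds an $\varepsilon$-optimal policy from $O(C^2H^6\log(NH/\delta)/(\varepsilon^2\Delta^2))$ samples per step.

Their gap is stronger than the usual one, because a single tie makes it zero. This excludes simple problems. Every deterministic MDP with rewards in $\{0,1\}$ has gap at least one in the usual sense, but two shortest paths in a gridworld already create a tie. Chen and Jiang, and also Zhan et al. (2022), give examples in which ties defeat their unregularized algorithms.

Other work avoids the difficulty in several ways. Zhan et al. (2022) realize the solution of a regularized problem. Uehara et al. (2023) use soft Q-functions or a margin condition. Ozdaglar et al. (2023) allow ties under a stronger coverage condition, and Mao (2023) uses an additional distribution that covers all near-optimal policies. Liu, Snyder and Wei (2026) adapt to an unknown gap, which again vanishes at a tie. They also prove an $\Omega(1/(\varepsilon\Delta^2))$ lower bound in a setting with no weight class.

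We keep the two realizability assumptions and allow ties. "The optimal density ratio" is then ambiguous, which raises a question that appears not to have been asked:

> *Which optimal policy's density ratio must be realizable?*

The choice determines whether learning is possible. Call a tie-breaking rule *consistent* if it never makes two different choices when both choices were available on both occasions. We prove the following.

1. Every consistent rule gives polynomial sample complexity (Theorem 1), and the guarantee tolerates misspecification (Theorem 5).
2. Every inconsistent rule requires exponentially many samples in $H$. If the rule is deterministic, or if no rule is specified, no sample size suffices (Theorem 2).
3. For a fixed priority order, the minimax sample complexity per step is $\Theta(CH^{7/2}\log N/(\varepsilon\Delta^2))$ for small $\varepsilon$ (Theorems 3 and 4). The upper bound improves on PABC in $C$, $H$ and $\varepsilon$ under weaker assumptions, and $\Delta$ need not be known (Theorem 6).

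**Paper Organization.** Section 2 gives the setting, Section 3 the algorithm, and Section 4 the main results. Sections 5 and 6 treat misspecification and unknown gaps, and Section 7 discusses limitations. Complete proofs are in the appendices.

## 2 Preliminaries

**Markov Decision Processes.** The MDP has finite layers $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_{H-1}$, a terminal layer $\mathcal X_H$, a finite action set $\mathcal A$, and rewards $R(x,a)\in[0,1]$. Policies are Markov and may be randomized. We write $v^\pi$ for the expected return of $\pi$, $v^*$ for its maximum, and $Q^*$ for the optimal Q-function. Sums over $h$ run from $0$ to $H-1$. We write $\nu(\phi)$ for the integral of $\phi$ against $\nu$, and $\phi(x,\pi)=\sum_a\pi(a|x)\phi(x,a)$.

**Offline RL.** For each $h$, the learner receives $n$ tuples $(x,a,r,x')$. The pair $(x,a)$ is drawn from an unknown distribution $\mu_h$, and $(r,x')$ from the MDP. All tuples are independent.

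**Function Approximation.** The learner has classes $\mathcal F$ and $\mathcal W$ of functions on state-action pairs, each of size at most $N$. They need not be products over layers. For $f\in\mathcal F$, let $V_f(x)=\max_af(x,a)$, with $V_f=0$ on $\mathcal X_H$. Define
$$A_f(x,a)=V_f(x)-f(x,a),\qquad S_f(x)=\{a:A_f(x,a)=0\}.$$
Let $\mathrm{gap}^+(f)$ be the minimum of $1$ and all *positive* values of $A_f$. Ties do not affect this gap.

**Tie-Breaking Rules.** A rule $\sigma$ assigns to each nonempty $S\subseteq\mathcal A$ a distribution $\sigma_S$ on $S$. It defines the greedy policy $\pi_f(\cdot|x)=\sigma_{S_f(x)}$. Let $\pi^*=\pi_{Q^*}$, and let $d_h^*$ be its occupancy at step $h$. The learner knows $\sigma$.

**Definition 1 (Consistency).** A rule is *consistent* if $\sigma_S=\sigma_{S'}$ whenever both distributions are supported in $S\cap S'$.

This is the weak axiom of revealed preference (Samuelson, 1938), applied to choices of lotteries. There are finitely many pairs $S,S'$, so consistency holds exactly when some finite $\kappa\ge1$ satisfies
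$$\mathrm{TV}(\sigma_S,\sigma_{S'})\le\kappa\,[\sigma_S(S\setminus S')+\sigma_{S'}(S'\setminus S)]\quad\text{for all }S,S'.\tag{1}$$

A *priority rule* takes the first element of $S$ in a fixed order. Every mixture of priority rules, including the uniform rule, has $\kappa=1$. To see this, use the same random order for $S$ and $S'$. If the two choices differ, the earlier one is missing from the other set.

Conversely, every consistent deterministic rule is a priority rule (Arrow, 1959). The median rule is inconsistent: it chooses $2$ from $\{1,2,3\}$ and $3$ from $\{1,\dots,5\}$.

## 3 Algorithm

PABC uses weights only to test value functions. Our algorithm also requires each value function to come with a weight that behaves like the occupancy of its greedy policy.

Let $\hat{\mathbb E}_h$ denote the empirical mean at step $h$, and define
$$\hat{\mathcal L}(f,w,h)=\hat{\mathbb E}_h[w(x,a)(f(x,a)-r-V_f(x'))],$$
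$$\hat{\mathcal G}(f,w,\phi,h)=\hat{\mathbb E}_h[w(x,a)\phi(x,a)]-\hat{\mathbb E}_{h-1}[w(x,a)\phi(x',\pi_f)].$$
For $h=0$, the last term is replaced by $\phi(x_0,\pi_f)$.

> **Algorithm 1 (Bellman and flow matching).**
> 1. Remove from $\mathcal F$ every $f$ with $\mathrm{gap}^+(f)<\Delta$.
> 2. Form the test class $\mathcal B=\{g/H:g\in\mathcal F\}\cup\{\mathbf 1[w>w']:w,w'\in\mathcal W\}$.
> 3. Find $(\hat f,\hat w)\in\mathcal F\times\mathcal W$ minimizing the score
> $$\max_{w'\in\mathcal W,\ \phi\in\mathcal B,\ h}\ \max\{|\hat{\mathcal L}(f,w',h)|/H,\ |\hat{\mathcal G}(f,w,\phi,h)|\}.$$
> 4. Output $\pi_{\hat f}$.

**Flow Constraints.** The loss $\hat{\mathcal L}$ is the one used by PABC. The loss $\hat{\mathcal G}$ comes from weight learning for policy evaluation (Liu et al., 2018; Uehara et al., 2020). The sets $\{w>w'\}$ are the comparison sets of Yatracos (1985). They are built from $\mathcal W$, so they add no expressivity assumption. For a fixed target policy, van der Laan and Kallus (2026) also estimate occupancy ratios without completeness.

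**The Role of Consistency.** Take two pairs with small score. Each pair's policy is then nearly greedy for the other pair's value function, on the states its own weight describes. On states described by both weights, both choices are therefore available to both pairs, and consistency makes the choices equal. The flow constraints carry this agreement to the next layer.

## 4 Main Guarantees

**Assumption 1 (Realizability).** $Q^*\in\mathcal F$, and some $w^*\in\mathcal W$ satisfies $w^*\mu_h=d_h^*$ for all $h$.

**Assumption 2 (Boundedness).** On layer $h$, every $f\in\mathcal F$ takes values in $[0,H-h]$. Every $w\in\mathcal W$ takes values in $[0,C]$.

**Assumption 3 (Gap, with ties allowed).** $\mathrm{gap}^+(Q^*)\ge\Delta$, where $0<\Delta\le1$.

The data need to cover only the optimal policy selected by $\sigma$. When optimal actions are unique, that policy does not depend on $\sigma$, and we recover the setting of Chen and Jiang with $\kappa=1$.

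### 4.1 Learning Under a Consistent Rule

Let $\varepsilon_{\rm stat}=C\sqrt{2\log(10HN^4/\delta)/n}$.

**Theorem 1 (Consistency is sufficient).** Suppose (1) and Assumptions 1–3 hold. With probability at least $1-\delta$, Algorithm 1 satisfies
$$v^*-v^{\pi_{\hat f}}\le20\kappa H^4\varepsilon_{\rm stat}/\Delta.$$

The proof is in Appendix A.

### 4.2 Algorithm-Independent Counterexample

**Theorem 2 (Consistency is necessary).** Let $S_0,S_1$ violate Definition 1, and put
$$\beta=\sum_a\sqrt{\sigma_{S_0}(a)\sigma_{S_1}(a)}<1.$$
Suppose $H\ge3$ and $20n\beta^{H-2}\le1$. There are a state space and classes with $N=4$ and $C=2$ such that every learner has expected suboptimality at least $1/8$ on some instance satisfying Assumptions 1–3 with $\Delta=1$.

The same conclusion holds for every $n$ if $\mathcal W$ is only required to contain the ratio of *some* optimal policy.

For a deterministic inconsistent rule, $\beta=0$, so the bound also holds for every $n$. The proof is in Appendix C. Together, Theorems 1 and 2 answer our question.

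**Corollary 1.** For a fixed rule $\sigma$, the sample complexity under Assumptions 1–3 is polynomial in $C,H,\log N,1/\Delta,1/\varepsilon$ and $\log(1/\delta)$ if and only if $\sigma$ is consistent.

### 4.3 The Minimax Rate

A sharper algorithm uses all the equations that a candidate $\theta=(f,w)$ imposes on the data. First replace each observed reward $r$ by a Bernoulli($r$) draw. A *data law* is then a tuple $p=(p_h)$ of distributions on the finite sets $\mathcal X_h\times\mathcal A\times\{0,1\}\times\mathcal X_{h+1}$.

Let $\mathcal P_\theta$ be the set of data laws such that, for all $h$, $y\in\mathcal X_h$ and $b\in\mathcal A$,
$$\mathbb E_{p_h}\big[\mathbf 1[x=y,a=b]\,(f(x,a)-r-V_f(x'))\big]=0,\tag{2}$$
$$w(y,b)\,p_h(y,b)=\pi_f(b|y)\,\mathbb E_{p_{h-1}}\big[w(x,a)\mathbf 1[x'=y]\big].\tag{3}$$
At $h=0$, the last expectation is replaced by $1$. These constraints are linear, so $\mathcal P_\theta$ is compact and convex. The true law $p^*$ belongs to $\mathcal P_{\theta^*}$, where $\theta^*=(Q^*,w^*)$.

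> **Algorithm 2 (Pairwise tests).**
> 1. Keep the candidates $\theta=(f,w)$ with $\mathrm{gap}^+(f)\ge\Delta$ and $\mathcal P_\theta\ne\emptyset$.
> 2. For every ordered pair, compute the statistic $T(\theta,\theta')$ of Lemma 5. Large values favor $\theta$ over $\theta'$.
> 3. Choose $(\hat f,\hat w)\in\arg\min_{\theta'}\max_\theta T(\theta,\theta')$ and output $\pi_{\hat f}$.

Testing between convex sets of laws goes back to Le Cam and Birgé. We adapt the minimax construction of Goldenshluger, Juditsky and Nemirovski (2015). The selection step resembles that of Baraud, Birgé and Sart (2017).

**Theorem 3 (Upper bound).** Suppose (1) and Assumptions 1–3 hold. For every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 2 satisfies
$$v^*-v^{\pi_{\hat f}}\le\frac{680\,\kappa\,CH^{7/2}\,(1+2\log(2N^2/\delta))}{n\Delta^2}.$$

The algorithm does not use $\delta$. Integrating the tail therefore bounds its expected suboptimality by $O(\kappa CH^{7/2}\log(2N)/(n\Delta^2))$.

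**Theorem 4 (Matching lower bound).** Let $\sigma$ be the priority rule on two actions. Let $H\ge32$, $C\ge5$, $N\ge H$, $\Delta\in(0,1]$ and $n\ge1$. There are a state space and classes such that every learner has expected suboptimality at least
$$c\min\left\{1,\ \frac{CH^{7/2}\log N}{n\Delta^2}\right\}$$
on some instance satisfying Assumptions 1–3. Here $c>0$ is universal.

**Proof Sketch of Theorems 3 and 4.** Let $q$ be the probability that the policies of two candidates ever disagree. If their data laws are at squared Hellinger distance $\eta$, consistency gives $q=O(\kappa CH^2\eta/\Delta^2)$. The test requires a concave function of the data law in place of $q$, and we construct one between $q$ and $5\sqrt H\,q$. A disagreement costs at most $H$. The three factors give $H^2\cdot\sqrt H\cdot H$.

The factor $\sqrt H$ cannot be removed. From isolated transitions, a random walk on $\sqrt H$ levels looks the same as a conveyor belt with a hidden direction of travel. The belt brings $\sqrt H$ times as many new trajectories to its far end. We place a decision there that is a tie in the walk and a strict preference in the belt.

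## 5 Robustness to Misspecification

The value class need not represent ties exactly. Replace step 1 of Algorithm 1 by *rounding*: for each $f$, raise $f(x,a)$ to $V_f(x)$ whenever $A_f(x,a)<\Delta/2$.

**Theorem 5 (Robust version of Theorem 1).** Suppose (1) and Assumptions 2–3 hold. Suppose also that some $f\in\mathcal F$ and $w\in\mathcal W$ satisfy
$$\|f-Q^*\|_\infty\le\varepsilon_{\mathcal F}<\Delta/4,\qquad\max_h\|w\mu_h-d^*_h\|_1\le\varepsilon_{\mathcal W}.$$
With probability at least $1-\delta$, Algorithm 1 with rounding satisfies
$$v^*-v^{\pi_{\hat f}}\le\frac{41\kappa H^4}{\Delta}\left(\varepsilon_{\rm stat}+\frac{C\varepsilon_{\mathcal F}}H+\varepsilon_{\mathcal W}\right).$$

## 6 Handling the Unknown Gap Parameter

For unique optimal actions, Chen and Jiang handle an unknown gap with online episodes, and Liu, Snyder and Wei (2026) do so offline. Offline adaptation remains possible with ties.

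Omit the gap screening in Algorithm 2, and build each $T(\theta,\theta')$ using the smaller gap of the two candidates. Among the $\theta'$ with $\max_\theta T(\theta,\theta')\le\log(2N^2/\delta)$, select one with the largest gap.

**Theorem 6 (Unknown gap).** Under (1) and Assumptions 1–2, this procedure satisfies the bound of Theorem 3 with $\Delta=\mathrm{gap}^+(Q^*)$, with probability at least $1-\delta$.

## 7 Discussion and Conclusion

Uniqueness of optimal actions can be replaced by a consistent convention for choosing among them, and by no other tie-breaking rule. Realizing the *best-covered* optimal policy is not a substitute. In the last part of Theorem 2, the realized occupancy is the only optimal occupancy that the data cover.

Our results have three limitations.

1. Both algorithms enumerate the classes, and Algorithm 2 solves convex programs whose size grows with the state space. The guarantees are statistical.
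2. The lower bounds use general distributions $\mu_h$, as the model of Chen and Jiang permits. They do not address complete trajectories from a behavior policy.
3. Theorem 4 concerns priority rules, Markov output policies, and classes that are not products over layers. We do not know the exact horizon exponent for the uniform rule, for history-dependent outputs, or for product classes.

## A Proofs for Algorithm 1

Write $\mathcal L$ and $\mathcal G$ for the expectations of the empirical losses. They define a *population score*. The empirical scores involve at most $5HN^4$ averages. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every empirical score is within $\varepsilon_{\rm stat}$ of its population score. We work on this event.

For a weight $w$, let $\nu_h=w\mu_h$. Let $\rho_{h+1}$ be the image of $\nu_h$ under the transition kernel, and let $\rho_0$ be the point mass at $x_0$. Define $\nu'_h,\rho'_h$ in the same way from $w'$.

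### A.1 A Helper Lemma

**Lemma 1 (Two accepted pairs agree).** Suppose $(f,w)$ and $(f',w')$ have population scores at most $\xi$ and gaps at least $\Delta$. Put $t(x)=\mathrm{TV}(\pi_f(\cdot|x),\pi_{f'}(\cdot|x))$. Then
$$\sum_h\rho_h(t)\le10\kappa H^3\xi/\Delta.$$

*Proof.* For $g\in\{f,f'\}$, let $X(g)=\sum_h\rho_h(A_g(\cdot,\pi_f))$. Telescoping gives
$$X(g)=V_g(x_0)-\sum_h\nu_h(R)+\sum_h[\mathcal G(f,w,g,h)-\mathcal L(g,w,h)].$$
The last sum has absolute value at most $2H^2\xi$. Since $X(f)=0$, we obtain
$$X(f')\le V_{f'}(x_0)-V_f(x_0)+4H^2\xi.$$
Adding the same inequality with the pairs exchanged gives
$$\sum_h\big[\rho_h(A_{f'}(\cdot,\pi_f))+\rho'_h(A_f(\cdot,\pi_{f'}))\big]\le8H^2\xi.$$
By (1) and the gaps, $t\le(\kappa/\Delta)[A_{f'}(\cdot,\pi_f)+A_f(\cdot,\pi_{f'})]$. Hence $m_h=(\rho_h\wedge\rho'_h)(t)$ satisfies $\sum_hm_h\le8\kappa H^2\xi/\Delta$.

Let $D_h=\sum_x(\rho_h-\rho'_h)_+(x)$, so that $D_0=0$, and take $\phi=\mathbf 1[w>w']$. A transition kernel does not increase the positive mass of a signed measure. Using this and then the two flow constraints,
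$$D_{h+1}\le\nu_h(\phi)-\nu'_h(\phi)\le\rho_h(\phi(\cdot,\pi_f))-\rho'_h(\phi(\cdot,\pi_{f'}))+2\xi\le D_h+m_h+2\xi.$$
Thus $\rho_h(t)\le D_h+m_h\le8\kappa H^2\xi/\Delta+2H\xi\le10\kappa H^2\xi/\Delta$. Sum over $h$. ∎

### A.2 Proofs of Theorems 1 and 5

Coupling two policies until their actions first differ gives the imitation bound of Ross and Bagnell (2010):
$$v^*-v^\pi\le H\Pr(\text{the actions ever differ})\le H\sum_h\mathbb E_{d^*_h}\mathrm{TV}(\pi^*(\cdot|x),\pi(\cdot|x)).\tag{4}$$

For Theorem 1, the pair $(Q^*,w^*)$ has population score zero. The selected pair therefore has population score at most $2\varepsilon_{\rm stat}$. Apply Lemma 1 to these two pairs, where $\rho_h$ is the state marginal of $d_h^*$, and then use (4).

For Theorem 5, every rounded function has gap at least $\Delta/2$. The given approximator satisfies $|A_f-A_{Q^*}|<\Delta/2$. Its rounding $\tilde f$ therefore has the same greedy sets as $Q^*$. Moreover $\|\tilde f-Q^*\|_\infty\le\varepsilon_{\mathcal F}$, because $|V_f-V_{Q^*}|\le\varepsilon_{\mathcal F}$.

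For the given $w$, each $\rho_h$ is within $\varepsilon_{\mathcal W}$ in $\ell_1$ of the state marginal of $d_h^*$. So $(\tilde f,w)$ has population score at most $2C\varepsilon_{\mathcal F}/H+2\varepsilon_{\mathcal W}$. Apply Lemma 1 to this pair and the selected pair, with gap $\Delta/2$ and
$$\xi=2(\varepsilon_{\rm stat}+C\varepsilon_{\mathcal F}/H+\varepsilon_{\mathcal W}).$$
By (4), the suboptimality is at most $20\kappa H^4\xi/\Delta+H^2\varepsilon_{\mathcal W}$, which gives the claim. ∎

## B Proofs for Algorithm 2

Write $\mathsf H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ and $\eta(p,p')=\sum_h\mathsf H^2(p_h,p'_h)$.

### B.1 Helper Lemmas

The first lemma is a one-sided form of Hellinger subadditivity (Jayram, 2009; Foster et al., 2024).

**Lemma 2.** Let $P,Q$ be laws of a finite sequence. Let $e_i$ be the squared Hellinger distance between their conditional laws at step $i$, given the past. Then
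$$\sum(\sqrt P-\sqrt Q)_+^2\le\mathbb E_P\sum_ie_i,\qquad\mathrm{TV}(P,Q)\le2\Big(\mathbb E_P\sum_ie_i\Big)^{1/2}.$$

*Proof.* Under $P$, let $Z_i$ be the square root of the conditional likelihood ratio of $Q$ to $P$ at step $i$. Given the past, $\mathbb EZ_i=1-e_i/2$ and $\mathbb EZ_i^2\le1$. Let $U(y)=(1-y)_+^2$. For $0\le y\le1$,
$$\mathbb EU(yZ_i)\le\mathbb E(1-yZ_i)^2\le U(y)+e_i.$$
For $y>1$, the bound $\mathbb EU(yZ_i)\le U(y)+e_i$ follows from $U(yZ_i)\le U(Z_i)$. Iterating bounds $\mathbb E_PU(\prod_iZ_i)$, which proves the first claim. The second follows from $(P-Q)_+\le2\sqrt P(\sqrt P-\sqrt Q)_+$ and Cauchy–Schwarz. ∎

For the remaining lemmas, fix candidates $\theta=(f,w)$ and $\theta'=(f',w')$ with gaps at least $\Delta$ and with $\mathcal P_\theta,\mathcal P_{\theta'}$ nonempty. Define $t$ as in Lemma 1.

A law $p\in\mathcal P_\theta$ defines a model $M$. If $p_h(x,a)>0$, the model draws $(r,x')$ from $p_h(\cdot|x,a)$. Otherwise it pays $f(x,a)$ and stops. Returns lie in $[0,H]$. By (2), $f$ is the optimal Q-function of $M$. By (3) and induction, the $h$-th transition under $\pi_f$ has law $w\,p_h$, so $\pi_f$ never stops early. A law $p'\in\mathcal P_{\theta'}$ defines $M'$ in the same way.

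At each state, fix a maximal coupling $\Gamma_x$ of $\pi_f(\cdot|x)$ and $\pi_{f'}(\cdot|x)$. The *paired run* in $M$ draws $(a_h,a'_h)\sim\Gamma_{x_h}$ and executes $a_h$. The paired run in $M'$ executes $a'_h$. Let $\tau$ be the first step with $a_h\ne a'_h$, or $\infty$ if there is none. Put $q(p)=\Pr_M(\tau<H)$.

**Lemma 3 (Stability).** For $p\in\mathcal P_\theta$ and $p'\in\mathcal P_{\theta'}$,
$$q(p)\le136\,\kappa CH^2\eta(p,p')/\Delta^2.$$

*Proof.* Let $e(x,a)$ be the squared Hellinger distance between the outcome laws of $M$ and $M'$ at $(x,a)$. Let $\tilde p_h$ draw $(x,a)$ from $p_h$ and the outcome from $M'$. The distance $\mathsf H(\tilde p_h,p'_h)$ equals the distance between their $(x,a)$-marginals, so it is at most $\mathsf H(p_h,p'_h)$. The triangle inequality gives
$$\mathbb E_{p_h}e=\mathsf H^2(p_h,\tilde p_h)\le4\mathsf H^2(p_h,p'_h).$$
The same bound holds under $p'_h$. Since the weights are at most $C$, the two paired runs satisfy
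$$\mathbb E_M\sum_he(x_h,a_h)\le4C\eta,\qquad\mathbb E_{M'}\sum_he(x_h,a'_h)\le4C\eta.\tag{5}$$

Let $\bar e(x,a)$ be the expected sum of $e$ from $(x,a)$ onward, following $\pi_f$ in $M$. Define $\bar e'$ using $\pi_{f'}$ and $M'$. Playing $a$ and then $\pi_f$ earns $f(x,a)$ in $M$ and at most $f'(x,a)$ in $M'$. Lemma 2 therefore gives $f-f'\le2H\sqrt{\bar e}$. By symmetry, $f'-f\le2H\sqrt{\bar e'}$.

For $a\in S_f(x)$ and $a'\in S_{f'}(x)$, adding these bounds gives
$$A_{f'}(x,a)+A_f(x,a')\le2H\Big(\sqrt{\bar e(x,a)}+\sqrt{\bar e'(x,a')}\Big).$$
Let $k(x,a,a')=\mathbf 1[a\notin S_{f'}(x)]+\mathbf 1[a'\notin S_f(x)]$. The left side is at least $\Delta k$, and $k\le k^2$. Hence
$$k(x,a,a')\le8H^2[\bar e(x,a)+\bar e'(x,a')]/\Delta^2.\tag{6}$$

Let $\lambda,\lambda'$ be the sub-probability laws of $(x_\tau,a_\tau,a'_\tau)$ in the two runs, and let $\lambda_0=\lambda\wedge\lambda'$. Each of these measures is a function of $x$ times $\Gamma_x(a,a')\mathbf 1[a\ne a']$. On the support of $\Gamma_x$, $k$ vanishes when $a=a'$. So (1) gives $\lambda_0(1)\le\kappa\lambda_0(k)$. By the Markov property and (5), both $\lambda(\bar e)$ and $\lambda'(\bar e')$ are at most $4C\eta$. With (6), this yields
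$$\lambda_0(1)\le64\kappa CH^2\eta/\Delta^2.$$

Finally, let $P,Q$ be the laws of the two runs stopped just after the action pair at step $\tau$ is drawn. The runs use the same couplings and execute the same actions before $\tau$. Lemma 2 and (5) give $\sum(\sqrt P-\sqrt Q)_+^2\le4C\eta$. Summing
$$P\le2(P\wedge Q)+2(\sqrt P-\sqrt Q)_+^2$$
over paths with $\tau<H$ gives $q(p)\le2\lambda_0(1)+8C\eta$. This proves the claim. ∎

For $p\in\mathcal P_\theta$, define
$$\ell(p)=\min_\Phi\sum_h\mathbb E_{p_h}\Big[w(x,a)\big\{(\Phi(x')-\Phi(x))_++(1-\Phi(x))t(x)\big\}\Big].$$
The minimum is over functions $\Phi$ from states to $[0,1]$ with $\Phi(x_0)=0$. As a minimum over a compact family of linear functions, $\ell$ is concave and continuous. The next proof resembles the classical $\sqrt H$ bound on the variation of a bounded martingale (see Mertens and Zamir, 1977).

**Lemma 4 (A concave surrogate).** $q(p)\le\ell(p)\le5\sqrt H\,q(p)$.

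*Proof.* The objective is an expectation over the paired run in $M$. On the event $\tau<H$,
$$1\le1-\Phi(x_\tau)+\sum_h(\Phi(x_{h+1})-\Phi(x_h))_+.$$
Also, $1-\Phi(x_\tau)\le\sum_h(1-\Phi(x_h))\mathbf 1[a_h\ne a'_h]$. Taking expectations gives the lower bound.

For the upper bound, let $b(x)=\Pr(\tau<h\mid x_h=x)$ for $x\in\mathcal X_h$, with $b=0$ at unreachable states. Write $b_h=b(x_h)$ and take $\Phi=b^2$. We have $\mathbb E[(1-b_h)t(x_h)]=\Pr(\tau=h)$ and $1-b^2\le2(1-b)$. So the terms containing $t$ sum to at most $2q$.

Given $x_h$, the event $\tau<h$ is independent of $x_{h+1}$. Therefore
$$\mathbb Eb_{h+1}^2=\mathbb E\big[b_{h+1}\mathbf 1[\tau\le h]\big]\le\mathbb E[b_{h+1}b_h]+\Pr(\tau=h).$$
It follows that
$$\mathbb E(b_{h+1}-b_h)^2\le\mathbb Eb_h^2-\mathbb Eb_{h+1}^2+2\Pr(\tau=h).$$
Since $b_0=0$, these quantities sum to at most $2q$. Moreover $\mathbb Eb_{h+1}^2\le q$ and $(b_{h+1}^2-b_h^2)_+\le2b_{h+1}|b_{h+1}-b_h|$. Cauchy–Schwarz gives $\ell\le2\sqrt{Hq\cdot2q}+2q\le5\sqrt H\,q$. ∎

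Put $\Lambda=680\kappa CH^{5/2}/\Delta^2$.

**Lemma 5 (Pairwise test).** There is a statistic $T=T(\theta,\theta')$ such that, for all $p\in\mathcal P_\theta$ and $p'\in\mathcal P_{\theta'}$,
$$\mathbb E_{p'}e^{T}\le1,\qquad\mathbb E_pe^{-T}\le e^{1-nq(p)/\Lambda}.$$
The expectations are over the whole dataset.

*Proof.* For a real function $\psi$ on tuples, let
$$J(\psi;p,p')=\sum_h\big[p_h(e^{-\psi})+p'_h(e^{\psi})-2\big]+\ell(p)/\Lambda.$$
Minimizing coordinate by coordinate gives $\inf_\psi J=-\eta(p,p')+\ell(p)/\Lambda$. This is at most zero by Lemmas 3 and 4.

The function $J$ is continuous, convex in $\psi$, and concave on the compact convex set $\mathcal P_\theta\times\mathcal P_{\theta'}$. By Sion's minimax theorem, a single $\psi$ satisfies $J\le1/n$ on this whole set. Define
$$c_\psi=\max_{p'\in\mathcal P_{\theta'}}\sum_h[p'_h(e^\psi)-1],\qquad T=\sum_{z\in\text{data}}\psi(z)-nc_\psi.$$
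Independence and $y\le e^{y-1}$ give $\mathbb E_{p'}e^T\le1$. They also give
$$\log\mathbb E_pe^{-T}\le n\Big(\sum_h[p_h(e^{-\psi})-1]+c_\psi\Big)\le1-n\ell(p)/\Lambda.$$
Finally, $\ell\ge q$. ∎

### B.2 Proofs of Theorems 3 and 6

Let $\iota=\log(2N^2/\delta)$, and let $q_\theta$ be $q(p^*)$ for the ordered pair $(\theta^*,\theta)$. Apply Lemma 5, Markov's inequality and a union bound. With probability at least $1-\delta$, every candidate $\theta$ satisfies
$$T(\theta,\theta^*)\le\iota,\qquad T(\theta^*,\theta)\ge nq_\theta/\Lambda-1-\iota.$$
By the first inequality, the selected candidate $\hat\theta$ has $T(\theta^*,\hat\theta)\le\iota$. By the second, $q_{\hat\theta}\le\Lambda(1+2\iota)/n$.

The model defined by $p^*$ has the true transitions wherever $\pi^*$ goes. So (4) bounds the suboptimality by $Hq_{\hat\theta}$. This proves Theorem 3.

For Theorem 6, the same inequalities hold with each pair's own $\Lambda$. The candidate $\theta^*$ is eligible for selection, so the selected gap is at least $\mathrm{gap}^+(Q^*)$. Thus $T(\theta^*,\hat\theta)$ was built with $\Delta=\mathrm{gap}^+(Q^*)$. It is at most $\iota$ because $\hat\theta$ is eligible, and the conclusion follows as before. ∎

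## C Proofs of the Lower Bounds

### C.1 A Helper Lemma

We use the hidden-partition device of Foster et al. (2021). Liu, Snyder and Wei (2026) also combine it with uncovered traps.

Consider a finite family of instances on a common state space, in which some disjoint pairs of states are called *twins*. Twins lie in the same layer. We require two properties of every instance:

- All actions at a given twin have the same effect.
- Both $Q^*$ and $w^*$ agree on the two twins of each pair.

A *blind* learner sees the data with each twin replaced by the name of its pair.

**Lemma 6.** Suppose every blind learner has expected suboptimality at least $\gamma$ under some prior on the family. Then for every $\gamma'<\gamma$, there is a family with the same class sizes, gap and weight bound on which every learner has worst-case expected suboptimality at least $\gamma'$.

*Proof.* Replace each twin by $B$ copies, splitting its data mass and incoming probability equally. Name the $2B$ copies of each pair by an independent uniform permutation. The functions $Q^*$ and $w^*$ do not depend on these permutations, so the classes keep their sizes.

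Condition on the data in the original instance. Some copy appears twice with probability at most $(2nH)^2/B$. Otherwise, the observed names in each pair form a uniformly random sequence of distinct names, which a blind learner can generate itself. A blind learner can therefore simulate any learner to within $(2nH)^2/B$ in total variation. Only the output policy at non-twin states affects the return. Taking $B$ large proves the claim. ∎

### C.2 Proof of Theorem 2

Write $p_i=\sigma_{S_i}$, and let $U\subseteq S_0\cap S_1$ be the union of their supports. Put $k=H-2$. Partition $U^k$ into $E_0=\{p_0^{\otimes k}\ge p_1^{\otimes k}\}$ and its complement $E_1$. Then $p_i^{\otimes k}(E_{1-i})\le\beta^k$ for $i=0,1$.

**Instances.** There are four instances $(i,s)$, where $i\in\{0,1\}$ and $s$ is one of two fixed actions. Only the last layer pays rewards. It contains a *goal*, where every action pays one; a *trap*, where only $s$ pays one; and a *failure* state, which pays nothing. Layer $k$ contains two twins. The *safe* twin leads to the goal, and the *mined* twin leads to the trap.

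Each layer $h<k$ contains the words in $U^h$, with $x_0$ the empty word. At a word:

- An action in $U$ is appended. A completed word of length $k$ is sent to the safe twin if it lies in $E_i$, and to the mined twin otherwise.
- An action in $S_i\setminus U$ enters a corridor ending at the trap.
- An action outside $S_i$ enters a corridor ending in failure.

Thus $Q^*$ is $\{0,1\}$-valued and equals one on both twins. The optimal set at every word is $S_i$, so $\pi^*$ draws its letters independently from $p_i$.

**Data.** For $h<k$, let $\mu_h$ be the average of the optimal occupancies for $i=0$ and $i=1$. On the last two layers, let $\mu_h=d_h^*$ and $w^*=1$. Then $w^*\le2$, and $w^*$ depends only on $i$. Let $\mathcal F$ and $\mathcal W$ consist of the resulting functions.

**Lower bound.** On layers $h<k$, the blind data have the same law in all four instances. Each of the other $2n$ samples starts at the safe twin or the goal, except with probability at most $\beta^k$. So the four blind data laws are all within $2n\beta^k\le1/10$ of one common law in total variation.

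Fix any policy. Its distribution of actions at words is the same in all instances. If it leaves $U$, its return averaged over the four instances is at most $1/2$. If it completes a word, that word is mined for one value of $i$, so its average return is at most $3/4$. Since $v^*=1$, every blind learner has average suboptimality at least $1/4-1/10>1/8$. Lemma 6 proves the first claim.

For the last claim, take $S_0=S_1=\mathcal A=\{1,2\}$ and let $p_0,p_1$ be the two point masses. Realize the optimal policy that plays $p_i$ at words and the first optimal action elsewhere. The same proof applies with $\beta=0$. ∎

### C.3 Proof of Theorem 4

The construction compares a random walk with a version that keeps its direction, as in the lifted chains of Diaconis, Holmes and Neal (2000). Action $1$ has priority. Set
$$L=\lfloor\sqrt{H/8}\rfloor,\qquad K=\lfloor H/2\rfloor,\qquad\alpha=\Delta/K,$$
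$$J=\left\lfloor\frac{\log(N/2)}{\log(L^2+1)}\right\rfloor,\qquad u=\min\left\{\frac{C\log L}{20n\alpha^2L},\ \frac1{4JL^4}\right\}.$$
Then $L\ge2$, $J\ge1$, and $J\log L$ is at least a constant multiple of $\log N$.

There are $J$ groups of $L^2$ *belts*. Independently in each group, with probability $1/2$ no belt is *active*, and otherwise one uniformly chosen belt is active. A secret action $s\in\{1,2\}$ is uniform and independent. Below, the two actions have the same effect unless stated otherwise.

**Shared states.** These have a copy on each layer where they are needed.

- For $v\in\{0,\frac12,1\}$, the absorbing chain $\mathrm{cash}_v$ pays $v$ on each of the last $K$ layers. There are no other rewards.
- For $v\in\{\frac12,1\}$, the state $\mathrm{trap}_v$ leads to $\mathrm{cash}_v$ under action $s$, and to $\mathrm{cash}_0$ otherwise.
- The *exit gate* is a pair of twins. Its safe twin leads to $\mathrm{cash}_1$ and its mined twin to $\mathrm{trap}_1$.

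**Belts.** Each belt has a *switch* on layer $1$ and a *queue* on layers $1,\dots,2L^2+1$. On each of the layers $2,\dots,2L^2+2$, it has a *checkpoint* and twins $(i,\uparrow),(i,\downarrow)$ for the levels $1\le i<L$. On each of the layers $2,\dots,2L^2+3$, it has a *return gate* consisting of a safe and a mined twin. The transitions are as follows.

- The state $x_0$ leads to each switch with probability $2Lu$, to each queue with probability $2L^2u$, and otherwise to $\mathrm{cash}_0$.
- The queue sends mass $u$ into level $1$ on each of the layers $3,\dots,2L^2+2$, and keeps the rest.
- The state $(i,\uparrow)$ moves to level $i+1$, and $(i,\downarrow)$ to level $i-1$. Level $L$ is the checkpoint, and level $0$ is $\mathrm{cash}_{1/2}$.
- Action $1$ at the switch or a checkpoint leads to the exit gate with the probability in the table below, and otherwise to $\mathrm{cash}_0$.
- Action $2$ at a checkpoint leads to the return gate. Its safe twin leads to $(L-1,\downarrow)$, and its mined twin to $\mathrm{trap}_{1/2}$.
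- Action $2$ at the switch leads uniformly to one of $2L$ *cells*: the $2(L-1)$ level states, the checkpoint, and the safe return gate.
- A move into a level or checkpoint after layer $2L^2+2$ goes to $\mathrm{cash}_{1/2}$ instead.

| | Inactive belt | Active belt |
|---|---|---|
| Exit probability under action $1$ | $1/2$ | $1/2-\alpha$ |
| Exit twin entered | safe | mined |
| Return twin entered from a checkpoint | mined | safe |
| Arrow on leaving the queue | uniform | $\uparrow$ |
| Arrow on changing level | redrawn uniformly | unchanged |

**Values.** Every trajectory is in a cash chain by layer $2L^2+5\le H-K$. By backward induction, every belt state has optimal value $K/2$, and both exit twins have value $K$.

At an inactive switch or checkpoint, the actions are tied and $\pi^*$ takes action $1$. At an active one, action $2$ is better by $\alpha K=\Delta$. The only other positive advantages occur at traps and exceed one. So Assumption 3 holds, and $Q^*$ agrees on twins.

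**Occupancies.** The policy $\pi^*$ never reaches a mined twin. In an active belt, each cell has mass $u$ on every layer $2,\dots,2L^2+2$.

In an inactive belt, the mass from the queue performs a simple random walk absorbed at $0$ and $L$. By induction, the two twins of each level have equal mass, at most $u$. A walk $Y_t$ started at $1$ hits $L$ before $0$ with probability $1/L$. Optional stopping for the martingale $Y_t^3-3tY_t$ shows that its mean duration, conditional on this event, is $(L^2-1)/3$.

The queue therefore brings mass at most $u/L$ to each inactive checkpoint. By Markov's inequality, it brings mass at least $2u/(3L)$ on each of the $L^2$ layers in
$$I=\{L^2+3,\dots,2L^2+2\}.$$

**Data.** Let $\mu_0$ be the point mass at $(x_0,1)$. On later layers, assign the following values to $C\mu_h$.

| State | Action $1$ | Action $2$ |
|---|---|---|
| Each cash chain; safe exit gate | $1$ | $0$ |
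| Queue | $2L^2u$ | $0$ |
| Switch | $2Lu$ | $2Lu$ |
| Each level state; safe return gate | $u$ | $0$ |
| Checkpoint | $u/L$ | $u$ |

On each layer these values sum to at most $4+4JL^4u\le5\le C$. Put the remaining probability on $(\mathrm{cash}_0,1)$.

The occupancy bounds give $w^*\le C$, with equal values on level twins. On a mined twin both $\mu_h$ and $d_h^*$ vanish, so we give $w^*$ its value on the safe twin. There are $2(L^2+1)^J\le N$ instances, and we let the classes consist of their functions $Q^*$ and $w^*$. Assumptions 1 and 2 then hold.

**Information.** The blind data depend on the instance only through the exit probabilities. In particular, a sample from a level moves up or down with probability $1/2$ in both kinds of belt. The data are independent of $s$.

Fix a group and condition on the other groups. Let $P_0$ be the blind data law when no belt in the group is active, and $P_j$ the law when belt $j$ is active. The $\chi^2$ divergence of Bernoulli($\frac12-\alpha$) from Bernoulli($\frac12$) is $4\alpha^2$. Summed over layers, the data mass of action $1$ at the switch and checkpoints of belt $j$ is
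$$\frac{2Lu+(2L^2+1)u/L}{C}\le\frac{5Lu}C.$$
Hence $1+\chi^2(P_j\|P_0)\le\exp(20n\alpha^2Lu/C)\le L$.

Let $y_j\in[0,1]$ be the output policy's probability of action $2$ at the checkpoints of belt $j$, averaged over the layers in $I$. By Cauchy–Schwarz,
$$\mathbb E_jy_j\le\sqrt{L\,\mathbb E_0y_j}\le\tfrac14+L\,\mathbb E_0y_j.\tag{7}$$

**Loss.** Suboptimality equals the expected sum of $A_{Q^*}$ along a trajectory. Averaged over $s$, each visit to $\mathrm{trap}_v$ contributes $vK/2$. The learner makes no decision between a queue and the first checkpoint, so the arrivals from the queue do not depend on its policy.

- In an active belt, mass at least $u$ reaches each checkpoint in $I$. Action $1$ then leads to $\mathrm{trap}_1$ with probability at least $1/4$.
- In an inactive belt, mass at least $2u/(3L)$ reaches each checkpoint in $I$. Action $2$ then leads to $\mathrm{trap}_{1/2}$.

The expected suboptimality is therefore at least
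$$\frac{KL^2u}8\ \mathbb E\Big[\sum_{j\text{ active}}(1-y_j)+\frac1L\sum_{j\text{ inactive}}y_j\Big].$$
By (7), each group contributes at least
$$\frac1{2L^2}\sum_{j\in\text{group}}\big(1-\mathbb E_jy_j+L\,\mathbb E_0y_j\big)\ge\frac38$$
to the expectation. Every blind learner thus has expected suboptimality at least
$$\frac3{64}JKL^2u=\frac3{64}\min\left\{\frac{CK^3L\,J\log L}{20n\Delta^2},\ \frac K{4L^2}\right\}.$$
Since $K\asymp H$, $L\asymp\sqrt H$ and $J\log L\gtrsim\log N$, Lemma 6 completes the proof. ∎
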